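# Stochastic Gradient Sampling at the Cramér–Rao Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling in $\mathbb R^d$ when the gradient of the log density is corrupted by additive noise with a known, non-Gaussian law, and ask how many Gaussian queries one such query is worth. For log-concave noise with a Lipschitz score, the answer is its Fisher information $J$, even when the dimension is far larger than the number of queries. For fixed regularity and $n\gg\log^2(d/\varepsilon)$, the replies to $n$ queries at a point can be converted into one reply with Gaussian noise of covariance $(1+o(1))J^{-1}/n$, up to error $\varepsilon$ in total variation. With a larger power of the logarithm, a Poincaré inequality can replace log-concavity.

For each such oracle, this determines the query complexity of sampling a Gaussian with unknown mean, including the leading constant. It also shows that Gaussian noise is asymptotically the least favourable log-concave noise with a given covariance. The proof combines conditioning on ancillary statistics with Burke's theorem for Brownian queues in series.

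## 1 Introduction

Many sampling algorithms see their target only through noisy gradients of its log density [WT11]. Sometimes the noise is introduced deliberately, so that its law is known and does not depend on the query point. Privacy mechanisms [HT10] and dithered lattice quantizers [ZF96] are two examples. Their noise is log-concave, but it need not be Gaussian or have independent coordinates.

Chatterji, Bartlett and Long [CBL22] viewed sampling with noisy gradients as a comparison of statistical experiments in the sense of Le Cam [LeC86]. They obtained a lower bound from Gaussian targets with unknown mean. Later work has sharpened the worst-case complexity over oracles that obey a variance or tail bound [CCDR26, OW26].

In the minimax problem of [CBL22], the oracle is chosen after the algorithm. Their proof, however, fixes one Gaussian oracle in advance. This suggests a question. *What does the same problem cost when some other oracle is fixed in advance, and can that oracle be harder than the Gaussian one with the same covariance?*

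In fixed dimension, classical asymptotics suggests the answer. An efficient estimator based on $n$ replies is approximately Gaussian with covariance $J^{-1}/n$. Quantitative normal approximations, however, need $n$ to grow polynomially in $d$ [Por88, CFP19]. This is unavoidable for the sample mean: for smooth product noise with skewed coordinates, its relative entropy from the Gaussian is of order $d/n$. Analyses of stochastic gradient samplers that rely on normal approximation also have errors that decay polynomially [DNR23, PW26].

A sampler is free to reshape the noise before using it. Lou, Bresler and Pananjady [LBP24] did this for Laplace, Erlang and uniform location models, and reduced them to Gaussian models with error exponentially small in the output variance. Their kernels rely on formulas specific to these laws and apply to independent coordinates. We treat dependent coordinates and attain the smallest possible output covariance, to first order.

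### 1.1 Our Contributions

Let $Q$ be a noise law with density $e^{-V}$ and Fisher information matrix $J$. Call it *$\kappa$-regular* if $-\kappa J\preceq\nabla^2V\preceq\kappa J$ everywhere. Our main result, Theorem 3, converts a polylogarithmic number of replies into a Gaussian reply whose covariance is within a factor $1+\delta$ of the Cramér–Rao bound. The conversion does not depend on the target, so any sampler can use it.

Its simplest consequence concerns the targets used in [CBL22]. Let $n^*(Q,\varepsilon)$ be the least number of queries with which an algorithm that knows $Q$ can sample every $\mathcal N(\theta,I/\alpha)$, $\theta\in\mathbb R^d$, to total variation error $\varepsilon$.

**Corollary 1.** *Let $Q$ be log-concave and $\kappa$-regular, and put $N=\|J^{-1}\|/\alpha$. For all $\delta,\varepsilon\in(0,1/2]$,*
$$
(1-4\varepsilon^{1/3})\,N\;\le\; n^*(Q,\varepsilon)\;\le\;(1+\delta)N+\frac{C\kappa}{\delta^4}\log^2\frac{\kappa d}{\delta\varepsilon}.
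$$
*In particular, $n^*(Q,\varepsilon)=(1+o(1))N$ whenever $\varepsilon\to0$ and $\kappa\log^2(\kappa d/\varepsilon)=o(N)$.*

For bounded $\kappa$, the classical answer therefore survives up to dimension $\exp(o(\sqrt N))$. Some restriction is necessary: we give a 2-regular log-concave oracle for which $n^*/N\to\infty$ when $\log d\gg N$. For log-concave noise with no smoothness at all, we prove the conversion with the covariance in place of $J^{-1}$. To our knowledge, these are the first Gaussian reductions with the sharp constant for general dependent noise when $d\gg n$.

Section 2 sets up the problem. Section 3 states the probabilistic result behind the conversion. Section 4 contains the main theorem and its consequences, and Section 5 lists open problems. The appendices hold the remaining proofs.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\gamma_t=\mathcal N(0,tI)$. Total variation, relative entropy and the quadratic Wasserstein distance are $\mathrm{TV}$, $\mathrm{KL}$ and $\mathcal W_2$. Inside these, a random vector stands for its law. The symbols $C,C_1$ denote universal constants, and $\widetilde O$ hides logarithmic factors.

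## 2 Definitions and Problem Set-up

The target has density proportional to $e^{-f}$.

**Definition 1.** The *oracle with noise law $Q$* answers a query $y$ with $\nabla f(y)+\xi$, where $\xi\sim Q$ is drawn afresh. An algorithm may be adaptive and randomized. It knows $Q$ and is charged only for queries.

All our noise laws have a mean. Since $Q$ is known, we take that mean to be zero.

**Definition 2.** Let $Q$ have density $e^{-V}$, where $V\in C^2(\mathbb R^d)$ has bounded Hessian. Its *Fisher information* is the positive definite matrix
$$
J=\mathbb E\big[\nabla V(\xi)\nabla V(\xi)^\top\big]=\mathbb E\,\nabla^2V(\xi).
$$
It is *$\kappa$-regular* if $-\kappa J\preceq\nabla^2V(x)\preceq\kappa J$ for all $x$.

The two formulas for $J$ agree by integration by parts. Necessarily $\kappa\ge1$, and $\kappa$ is unchanged by invertible linear maps.

**Definition 3.** We say that *$n$ queries $\varepsilon$-simulate covariance $S$* if there is a randomized map $K$ such that, for independent $\xi_i\sim Q$,
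$$
\mathrm{TV}\big(K(g+\xi_1,\dots,g+\xi_n),\ \mathcal N(g,S)\big)\le\varepsilon\qquad\text{for every } g\in\mathbb R^d .
$$

This bounds the Le Cam deficiency between the two location experiments. The property persists when $S$ is increased, because we can add independent Gaussian noise.

The *Poincaré constant* $C_P(\mu)$ is the least $c$ such that $\mathrm{Var}_\mu\phi\le c\,\mathbb E_\mu|\nabla\phi|^2$ for all Lipschitz $\phi$. For a product measure it is the largest constant among the factors.

**Standard facts.** We use the following results.

* **(F1)** If $X\sim\mu$ is log-concave, then $C_P(\mu)\le C\,\mathbb E|X|^2$ [Bob99] and $\mathbb E|X|^4\le C(\mathbb E|X|)^4$ [Bor74]. If $\mu\propto e^{-U}$ with $\nabla^2U\succeq I/c$, then $C_P(\mu)\le c$ [BL76].
* **(F2)** Let $M_1,\dots,M_m$ be independent, centered, symmetric $d\times d$ matrices with $\|M_i\|\le b$ and $\mathbb EM_i^2\preceq bI$. The matrix Bernstein inequality [Tro12, Theorem 1.4] gives
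$$
\mathbb P\Big(\Big\|\frac1m\sum_iM_i\Big\|\ge u\Big)\le 2d\exp\Big(-\frac{3m}{8b}\min(u,u^2)\Big).
$$

## 3 A Gaussian Completion by Queues in Series

Split the replies into $k$ groups. Within each group, the differences between replies are observable and do not depend on the gradient. Following Pitman [Pit39], condition on them. The remaining error of the group then has a known density. At a typical point, the Hessian of its negative logarithm is close to the Fisher information of the group.

In high dimension, this density can still be far from every Gaussian in total variation. The next proposition shows that control of the curvature is nevertheless enough, once the $k$ errors are added together.

**Proposition 2 (Gaussian completion).** *Let $\eta\in(0,1]$ and let $k\ge1/\eta$ be an integer. Let $A$ be a random element that determines convex functions $U_1,\dots,U_k\in C^2(\mathbb R^d)$ with bounded Hessians. Given $A$, let $X_1,\dots,X_k$ be independent, with laws $\mu_j\propto e^{-U_j}$. Put $c_A=\max_jC_P(\mu_j)$. Suppose that, for all $j$ and all $u\ge0$,*
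$$
\mathbb P\big(\|\nabla^2U_j(X_j)-I\|\ge u\big)\le 2d\,e^{-8k\min(u,u^2)}. \tag{1}
$$
*Then there is a random vector $W$, generated from $A$ and fresh randomness, such that*
$$
\mathrm{TV}\big(X_1+\dots+X_k+W,\ \gamma_{(1+2\eta)k}\big)\le d\,k^2\,(\mathbb Ec_A^2)^{1/4}\,e^{-\eta^2k/8}.
$$

The proof is in Appendix A. We describe the construction here.

Take independent standard Brownian motions $B_0,\dots,B_k$ in $\mathbb R^d$. Given $x=(x_1,\dots,x_k)$, form a chain of particles in which the leader is $Y_0=B_0$ and each other particle follows its predecessor:
$$
dY_j=\nabla U_j(Y_{j-1}-Y_j)\,dt+dB_j,\qquad Y_j(0)=-(x_1+\dots+x_j). \tag{2}
$$
Let $s=(1+\eta)k$. Write $F(x)=Y_k(s)$, suppressing the dependence on $A$ and on the Brownian motions.

Two properties of the chain drive the proof.

1. If the initial gaps are the true errors $X$, the displacement of the last particle is exactly a Brownian motion. Hence $X_1+\dots+X_k+F(X)\sim\gamma_s$.
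2. A perturbation of the initial gaps travels down the chain at speed close to one. By time $s$ it has almost entirely left, so $F(X)$ barely depends on $X$.

The algorithm does not know $X$. By the second property, it can run the chain from an independent draw instead.

The first property is the Brownian form of Burke's theorem. We take it, and its time-reversal proof, from O'Connell and Yor [OY01]. Scalar chains with general potentials appear in [OO12], and convergence to equilibrium for Brownian queues in tandem is studied in [CLP18]. Our contribution is the high-dimensional estimate in the second property and its use for comparing experiments.

## 4 Efficient Simulation of Gaussian Oracles

**Theorem 3.** *Let $Q$ be $\kappa$-regular with Fisher information $J$. Let $\delta,\varepsilon\in(0,1/2]$ and $L=\log\frac{\kappa d}{\delta\varepsilon}$. Suppose that one of the following holds.*

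*(a) $Q$ is log-concave and $n\ge C\kappa\,\delta^{-4}L^2$.*

*(b) The law of $J^{1/2}\xi$ has Poincaré constant at most $\kappa$, and $n\ge C\kappa^6\delta^{-5}L^4$.*

*Then $n$ queries $\varepsilon$-simulate covariance $(1+\delta)J^{-1}/n$.*

The covariance of the sample mean can exceed $J^{-1}/n$ by an arbitrarily large factor. The conversion gains this factor from the differences between replies.

For log-concave noise, a small amount of smoothing removes the regularity assumption.

**Corollary 4.** *Let $Q$ be any log-concave law, with a possibly singular covariance $\Sigma$. If $\delta,\varepsilon\in(0,1/2]$ and $n\ge C\delta^{-5}\log^2\frac d{\delta\varepsilon}$, then $n$ queries $\varepsilon$-simulate covariance $(1+\delta)\Sigma/n$.*

*Proof.* The component of $g$ orthogonal to the range of $\Sigma$ is observed exactly. After restricting to the range and whitening, we may assume $\Sigma=I$.

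Add independent $\gamma_\tau$ noise to each reply, with $\tau=\delta/3$. The new noise is smooth and log-concave, and its potential has Hessian at most $I/\tau$. By the Cramér–Rao inequality, its Fisher information is at least $I/(1+\tau)$. It is therefore $(4/\delta)$-regular. Apply Theorem 3(a) with $\delta/3$, and use $(1+\delta/3)^2\le1+\delta$. ∎

The next result, proved in Appendix B.3, shows that the constant is optimal and that the dimension must enter.

**Proposition 5.** *Put $N=\|J^{-1}\|/\alpha$.*

*(a) Every $\kappa$-regular $Q$ satisfies $n^*(Q,\varepsilon)\ge(1-4\varepsilon^{1/3})N$.*

*(b) For each $d\ge8$ there is a 2-regular log-concave $Q$ such that $n^*(Q,1/2)\ge\frac1{12}\sqrt{N\log d}$ for every $\alpha>0$.*

**Proof of Corollary 1.** The lower bound is Proposition 5(a). For the upper bound, query the origin, where the gradient is $g=-\alpha\theta$. Choose the least $n\ge(1+\delta)N$ that satisfies Theorem 3(a). Then $(1+\delta)J^{-1}/n\preceq\alpha I$, so we can simulate $\mathcal N(g,\alpha I)$. Multiplying by $-1/\alpha$ gives $\mathcal N(\theta,I/\alpha)$. For the last assertion, let $\delta\to0$ sufficiently slowly. ∎

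**Which oracle is the hardest?** Suppose that $\varepsilon\to0$ and $\log^2(d/\varepsilon)=o(\sigma^2/\alpha)$. By Corollary 4, every log-concave oracle with $\Sigma\preceq\sigma^2I$ has $n^*\le(1+o(1))\sigma^2/\alpha$. By Proposition 5(a), the Gaussian oracle attains this value.

Under the budget $\mathbb E|\xi|^2\le\sigma^2d$ of [CBL22], the upper bound becomes $(1+o(1))\sigma^2d/\alpha$. Their oracle puts Gaussian noise of variance $\sigma^2d$ on one coordinate. Applying Proposition 5(a) to that coordinate shows that their oracle is asymptotically the hardest log-concave one.

**Other targets.** Consider any sampler that makes $R$ calls to a Gaussian oracle. Replacing each call by an $(\varepsilon/R)$-simulation changes its output law by at most $\varepsilon$, by a step-by-step coupling.

For example, a step of the unadjusted Langevin algorithm is $x\mapsto x-hZ$ with $Z\sim\mathcal N(\nabla f(x),2I/h)$. Let $f$ be $\alpha$-smooth and $\beta$-strongly convex, and let $K_0\ge1$ bound the initial relative entropy. For $h\le\beta/(4\alpha^2)$, the relative entropy after $R$ steps is at most $e^{-\beta hR}K_0+8hd\alpha^2/\beta$ [VW19].

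Take $h=\beta\varepsilon^2/(8d\alpha^2)$ and $R=\lceil\log(K_0/\varepsilon^2)/(\beta h)\rceil$. For log-concave noise with $\Sigma\preceq\sigma^2I$, Corollary 4 implements each step with $\sigma^2h+\widetilde O(1)$ queries. The total variation error is then at most $2\varepsilon$, at a cost of
$$
\widetilde O\Big(\frac{\sigma^2}{\beta}+\frac{d\alpha^2}{\beta^2\varepsilon^2}\Big)
$$
queries. For isotropic light-tailed noise, the bound of [CCDR26] is $\widetilde O(\sigma^2d/\beta+\sqrt d\,\alpha/\beta)$. Our noise term is smaller by a factor of $d$. Their algorithm does not need to know $Q$, and its noise-free term is better.

### Proof Details for Theorem 3

We prove part (a) here and part (b) in Appendix B.2. After multiplying the replies by $J^{1/2}$, we may assume $J=I$. Then $0\preceq\nabla^2V\preceq\kappa I$. Set
$$
\eta=\delta/4,\qquad k=\lceil C_1\delta^{-2}L\rceil,\qquad m=\lfloor n/k\rfloor .
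$$
If $C$ is large relative to $C_1$, then $n\ge23\kappa k^2$, and so $m\ge22\kappa k$.

*Conditioning.* Arrange $km$ replies as $z_{ji}=g+\xi_{ji}$, with $j\le k$ and $i\le m$. Let $\bar z_j$ and $\bar\xi_j$ be the group means. The residuals
$$
a_{ji}=z_{ji}-\bar z_j=\xi_{ji}-\bar\xi_j
$$
are observable. Let $A=(a_{ji})$ and $X_j=\sqrt m\,\bar\xi_j$. A linear change of variables shows that, given $A$, the $X_j$ are independent with densities proportional to $e^{-U_j}$, where
$$
U_j(x)=\sum_{i=1}^mV\big(a_{ji}+x/\sqrt m\big).
$$
Each $U_j$ is convex and has bounded Hessian.

*Curvature.* At the true error,
$$
\nabla^2U_j(X_j)-I=\frac1m\sum_{i=1}^m\big(\nabla^2V(\xi_{ji})-I\big).
$$
The summands are independent and centered, with norm at most $\kappa$. Their second moments are at most $\kappa I$, because $(\nabla^2V)^2\preceq\kappa\nabla^2V$. Since $3m/(8\kappa)\ge8k$, (F2) gives (1).

*Poincaré constants.* A crude bound suffices. Lemma 8 in Appendix B.1 gives $\mathbb E|\xi|\le11d\sqrt\kappa$. The vector $X_1$ is log-concave and $\mathbb E|X_1|^2=\mathbb E|\xi|^2$. By (F1) and Jensen's inequality,
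$$
\mathbb Ec_A^2\le C\sum_j\mathbb E\big[(\mathbb E[|X_j|^2\mid A])^2\big]\le Ck\,\mathbb E|X_1|^4\le Ck\kappa^2d^4 .
$$

*Output.* Generate $W$ by Proposition 2, and return
$$
\frac1k\sum_j\bar z_j+\frac{W}{k\sqrt m}\;=\;g+\frac{X_1+\dots+X_k+W}{k\sqrt m}.
$$
For every $g$, its total variation distance from $\mathcal N\big(g,\frac{1+\delta/2}{km}I\big)$ is at most
$$
C\sqrt\kappa\,d^2k^3e^{-\delta^2k/128}.
$$
This is at most $\varepsilon$ when $C_1$ is large. Finally, $km\ge n-k\ge(1-\delta/23)n$, so $\frac{1+\delta/2}{km}\le\frac{1+\delta}n$. ∎

## 5 Discussion and Open Problems

For bounded $\kappa$, Fisher information governs every log-concave oracle when $N\gg\log^2d$, and it can fail to do so when $N\ll\log d$. We have not closed this gap. Our proof spends one logarithm on the size of each group and another on the number of groups.

Some global condition on the noise is used in both parts of Theorem 3. We do not know whether polylogarithmically many queries suffice for every known law with bounded covariance, even if a logarithmic loss in variance is allowed.

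The conversion applies to all targets, but our matching lower bound is for Gaussian targets. The leading constant for the full strongly log-concave class is not determined here.

Finally, we have counted only queries. In part (a), the conversion consists of sampling $k$ known log-concave densities and running the diffusion (2). We have not analyzed the cost of discretizing it.

## Appendix A. Proof of Proposition 2

We first establish the two properties of the chain (2).

**Lemma 6 (Burke's property).** *Condition on $A$, and start (2) from $x=X$. Then $Y_{j-1}(t)-Y_j(t)\sim\mu_j$ for all $j$ and $t$, and $X_1+\dots+X_k+F(X)\sim\gamma_s$.*

*Proof.* Let $D_j(t)=Y_j(t)-Y_j(0)$. We show by induction that each $D_j$ is a standard Brownian motion. This holds for $D_0=B_0$.

The process $D_{j-1}$ is a function of $B_0,\dots,B_{j-1}$ and $X_1,\dots,X_{j-1}$. It is therefore independent of $(X_j,B_j)$. It follows that
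$$
M^-=D_{j-1}-B_j\qquad\text{and}\qquad M^+=D_{j-1}+B_j
$$
are independent Brownian motions with variance parameter 2, independent of $X_j$.

The gap $Z=Y_{j-1}-Y_j$ solves
$$
dZ=-\nabla U_j(Z)\,dt+dM^-,\qquad Z(0)=X_j\sim\mu_j .
$$
This is the stationary Langevin diffusion of $\mu_j$. It is reversible and independent of $M^+$. Rearranging the equations gives
$$
2D_{j-1}(t)=M^+(t)+\int_0^t\nabla U_j(Z(u))\,du+\big(Z(t)-Z(0)\big), \tag{3}
$$
$$
2D_j(t)=M^+(t)+\int_0^t\nabla U_j(Z(u))\,du-\big(Z(t)-Z(0)\big). \tag{4}
$$

Fix $T>0$. On $[0,T]$, the pair $\big(Z(T-\cdot),\,M^+(T)-M^+(T-\cdot)\big)$ has the same law as $(Z,M^+)$. Substituting this pair into the right side of (3) produces $2\big(D_j(T)-D_j(T-t)\big)$, by (4). Thus the time reversal of $D_j$ is a Brownian motion, and so is $D_j$.

To finish, note that $D_k(s)=F(X)+X_1+\dots+X_k$. ∎

Along a solution of (2), define
$$
H_j(t)=\nabla^2U_j\big(Y_{j-1}(t)-Y_j(t)\big),\qquad \omega(t)=\max_j\|H_j(t)-I\|,\qquad\psi=\min(\omega,\omega^2).
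$$

**Lemma 7.** *For every $x$ and all continuous driving paths,*
$$
\|DF(x)\|_F^2\le dk^2\,e^{-\eta^2k/4}\exp\Big(\int_0^s\psi(t)\,dt\Big).
$$

*Proof.* For fixed driving paths, (2) is an ordinary differential equation for $(Y_j-B_j)_j$. Its right side is $C^1$ and globally Lipschitz in the state. Hence $F$ is $C^1$ and Lipschitz.

Let $y_j(t)$ be the derivative of $Y_j(t)$ along one of the $dk$ coordinate directions of $x$. Then
$$
y_0=0,\qquad|y_j(0)|\le1,\qquad\dot y_j=H_j(y_{j-1}-y_j).
$$
Put $r=1/(1+\eta)$ and $\Phi=\sum_{j=1}^kr^j|y_j|^2$. Note that $\sum_{j=1}^kr^j|y_{j-1}|^2\le r\Phi$. We claim that
$$
\dot\Phi\le(r-1+\psi)\,\Phi. \tag{5}
$$

Write $w=y_{j-1}-y_j$. Then
$$
2\langle y_j,w\rangle=|y_{j-1}|^2-|y_j|^2-|w|^2,\qquad 2\langle y_j,(H_j-I)w\rangle\le\omega^2|y_j|^2+|w|^2 .
$$
Adding these gives
$$
\frac d{dt}|y_j|^2\le|y_{j-1}|^2-(1-\omega^2)|y_j|^2 .
$$
Multiplying by $r^j$ and summing proves (5) when $\omega\le1$.

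When $\omega>1$, use $H_j\succeq0$ and complete the square:
$$
\frac d{dt}|y_j|^2\le\tfrac12\langle y_{j-1},H_jy_{j-1}\rangle\le\tfrac{1+\omega}2|y_{j-1}|^2\le\omega|y_{j-1}|^2 .
$$
Then $\dot\Phi\le r\omega\Phi\le(r-1+\omega)\Phi$, which is again (5).

Since $\Phi(0)\le k$, Grönwall's inequality gives
$$
|y_k(s)|^2\le k\,r^{-k}e^{-(1-r)s}\exp\Big(\int_0^s\psi\Big).
$$
Here $r^{-k}e^{-(1-r)s}=e^{-k(\eta-\log(1+\eta))}\le e^{-\eta^2k/4}$. Summing over the $dk$ directions completes the proof. ∎

*Proof of Proposition 2.* Start the chain from $X$. By Lemma 6, $H_j(t)$ has the same law as $\nabla^2U_j(X_j)$ at every time $t$. Hypothesis (1) and a union bound give $\mathbb P(\psi(t)\ge u)\le2dk\,e^{-8ku}$. Therefore
$$
\mathbb Ee^{4k\psi(t)}\le1+\int_0^\infty4ke^{4ku}\cdot2dk\,e^{-8ku}\,du\le3dk .
$$
Since $s\le2k$, Jensen's inequality in the time variable yields
$$
\mathbb E\exp\Big(2\int_0^s\psi\Big)\le\frac1s\int_0^s\mathbb Ee^{2s\psi(t)}\,dt\le3dk. \tag{6}
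$$

Given $A$, draw $X'\sim\mu_1\otimes\dots\otimes\mu_k$ independently of $X$ and of the Brownian motions. Apply the Poincaré inequality to each coordinate of $F$, conditionally on $A$ and on the Brownian motions. Then use Lemma 7, Cauchy–Schwarz and (6):
$$
\mathbb E|F(X)-F(X')|^2\le2\,\mathbb E\big[c_A\|DF(X)\|_F^2\big]\le2dk^2\sqrt{3dk}\,(\mathbb Ec_A^2)^{1/2}e^{-\eta^2k/4}. \tag{7}
$$

Set $W=F(X')+G$, where $G\sim\gamma_{\eta k}$ is independent of everything else. This uses only $A$ and fresh randomness. By Lemma 6, the vector $\sum_jX_j+F(X)+G$ has law exactly $\gamma_{(1+2\eta)k}$.

Two translates of $\gamma_t$ whose centers are at distance $\rho$ differ by at most $\rho/\sqrt{2\pi t}$ in total variation. Since $\eta k\ge1$, conditioning on everything except $G$ gives
$$
\mathrm{TV}\Big(\sum_jX_j+W,\ \gamma_{(1+2\eta)k}\Big)\le\frac{\mathbb E|F(X)-F(X')|}{\sqrt{2\pi}}.
$$
The claim follows from (7). ∎

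## Appendix B. Additional Proof Details

### B.1 A Moment Bound

**Lemma 8.** *If $Q$ is centered, log-concave and $\kappa$-regular with $J=I$, then $\mathbb E|\xi|\le11d\sqrt\kappa$.*

*Proof.* The density decays exponentially and $\nabla V$ grows at most linearly. This justifies the integrations by parts below. Let $\xi,\xi',\xi''$ be independent draws from $Q$.

For every $x$, we have $\mathbb E\langle\nabla V(\xi),\xi-x\rangle=d$. Taking $x$ to be a minimizer of $V$ and using convexity gives $\mathbb EV(\xi)-\min V\le d$.

Let $Z=\langle\nabla V(\xi),\xi'-\xi\rangle$. Then $\mathbb EZ=-d$, and convexity gives $Z\le V(\xi')-\min V$. Hence $\mathbb E|Z|=2\mathbb EZ_+-\mathbb EZ\le3d$. By the triangle inequality,
$$
\mathbb E\big|\langle\nabla V(\xi),\xi'-\xi''\rangle\big|\le6d. \tag{8}
$$

For a unit vector $u$, let $S=\langle\nabla V(\xi),u\rangle$. Then
$$
\mathbb ES^2=1,\qquad \mathbb ES^4=3\,\mathbb E\big[S^2\,u^\top\nabla^2V(\xi)u\big]\le3\kappa .
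$$
Hölder's inequality gives $\mathbb E|S|\ge(3\kappa)^{-1/2}$. Conditioning on $\xi'-\xi''$ in (8), we obtain $\mathbb E|\xi|\le\mathbb E|\xi'-\xi''|\le6d\sqrt{3\kappa}$. ∎

### B.2 Proof of Theorem 3(b)

When $V$ is not convex, we restore convexity by attaching an auxiliary Gaussian observation to each group. Proposition 2 returns that observation with a surplus, so it can be reused. It has to be produced only once, and an inefficient construction suffices.

**Lemma 9.** *Let $\mu$ be centered and absolutely continuous, with $C_P(\mu)\le c$. For every integer $\ell\ge1$ there is a law $\nu$ such that $\mathrm{TV}(\nu*\mu,\gamma_{4c\ell^2})\le\sqrt{d2^{-\ell}}$.*

*Proof.* We need two facts from optimal transport. Let $\rho=\rho_0*\gamma_t$ have finite second moment. Let $T$ be the Brenier map from $\rho$ to $\gamma_{jt}$, where $j\ge1$, and let $\tau_1,\dots,\tau_d$ be the eigenvalues of $DT$.

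* Since $-\nabla^2\log\rho\preceq I/t$, the map $T$ is $\sqrt j$-Lipschitz. This is Caffarelli's contraction theorem [Caf00], in the form stated in [CP23].
* The transport proof of Talagrand's inequality [Cor02], applied to $T^{-1}$, gives $\mathrm{KL}(\rho\|\gamma_{jt})\ge\mathbb E_\rho\sum_i(\tau_i^{-1}-1+\log\tau_i)$.

For $\tau>0$ we have $(\tau-1)^2\le2\max(1,\tau^2)(\tau^{-1}-1+\log\tau)$. The two facts therefore imply
$$
\mathbb E_\rho\|DT-I\|_F^2\le2j\,\mathrm{KL}(\rho\|\gamma_{jt}). \tag{9}
$$

Put $t=2c\ell$. We construct laws $\nu_0,\dots,\nu_\ell$ such that
$$
w_j:=\mathcal W_2^2(\nu_j*\mu,\gamma_{jt})\le cd\,2^{-j}.
$$
Take $\nu_0$ to be the point mass at zero.

Given $\nu_{j-1}$, let $W\sim\nu_{j-1}*\gamma_t$ and $X\sim\mu$ be independent, and let $\rho$ be the law of $W+X$. Joint convexity of relative entropy gives $\mathrm{KL}(\rho\|\gamma_{jt})\le w_{j-1}/(2t)$. Let $v=T-\mathrm{id}$, and let $\nu_j$ be the law of
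$$
W'=W+\mathbb E[v(W+X)\mid W].
$$
Then $W'$ is independent of $X$, and $T(W+X)\sim\gamma_{jt}$. By the Poincaré inequality for $\mu$ and (9),
$$
w_j\le\mathbb E\big|v(W+X)-\mathbb E[v(W+X)\mid W]\big|^2\le c\,\mathbb E_\rho\|Dv\|_F^2\le\frac{cj}t\,w_{j-1}\le\frac{w_{j-1}}2 .
$$

One more convolution with $\gamma_t$ gives relative entropy at most $d2^{-\ell}$ from $\gamma_{(\ell+1)t}$. Since $(\ell+1)t\le4c\ell^2$, further Gaussian noise and Pinsker's inequality finish the proof. ∎

*Proof of Theorem 3(b).* Assume $J=I$, and round $\kappa$ up to an integer.

Call a draw from $\mathcal N(g,I/P)$ an observation of *precision* $P$. Independent observations can be merged into one whose precision is the sum, by weighted averaging. That average is sufficient for $g$. Hence an observation can also be split into independent ones with the same total precision.

Choose an integer $\ell\le CL$ with $d2^{-\ell}\le\varepsilon^2/4$, and set
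$$
\eta=\frac\delta{24\kappa},\qquad k=\lceil C_1\eta^{-2}L\rceil,\qquad R=\Big\lceil\frac{64\kappa^2\ell^2}\delta\Big\rceil,\qquad m=\Big\lfloor\frac n{k(R+8\kappa^2\ell^2)}\Big\rfloor .
$$
The assumption on $n$ gives $m\ge22k$. Let $P=2\kappa km$.

*The initial observation.* Average $n_1=8\kappa^2\ell^2km$ replies. The averaged noise has Poincaré constant at most $\kappa/n_1$. Adding independent noise from Lemma 9 yields an observation of precision $n_1/(4\kappa\ell^2)=P$, up to error $\varepsilon/2$.

*One round.* Suppose that we hold an exact observation of precision $P$. Split it into $k$ independent observations $g+G_j$, each of precision $2\kappa m$. Take $km$ new replies $g+\xi_{ji}$. The differences $a_{ji}=\xi_{ji}-G_j$ are observable.

Let $A=(a_{ji})$, $b=\sqrt{(2\kappa+1)m}$ and $X_j=bG_j$. Given $A$, the $X_j$ are independent, with potentials
$$
U_j(x)=\kappa m\,|x/b|^2+\sum_{i=1}^mV(a_{ji}+x/b).
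$$
These satisfy $\nabla^2U_j\succeq\frac\kappa{2\kappa+1}I\succeq I/3$, so $c_A\le3$ by (F1). Moreover,
$$
\nabla^2U_j(X_j)-I=\frac1m\sum_{i=1}^m\frac{\nabla^2V(\xi_{ji})-I}{2\kappa+1}.
$$
The summands are independent, centered and of norm at most one. Since $m\ge22k$, (F2) gives (1).

Generate $W$ by Proposition 2, and form
$$
\frac1k\sum_j(g+G_j)+\frac W{kb}.
$$
Up to error $\sqrt3\,dk^2e^{-\eta^2k/8}$, this is an observation of precision
$$
\frac{(2\kappa+1)km}{1+2\eta}\ge(2\kappa+1-6\kappa\eta)km=P+(1-\delta/4)km .
$$
The error is at most $\varepsilon/(2R)$ when $C_1$ is large. Split off precision $P$ for the next round, and store the rest.

*Accounting.* Run $R$ rounds. This uses at most $n$ queries, including the initial ones. The errors add up to at most $\varepsilon$.

By the choice of $R$ and $m$, and because $m\ge8/\delta$, we have $n\le(1+\delta/8)^2Rkm$. The stored observations therefore have total precision at least
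$$
(1-\delta/4)Rkm\ge\frac{(1-\delta/4)\,n}{(1+\delta/8)^2}\ge\frac n{1+\delta}.
$$
Merging them proves the claim. ∎

### B.3 Proof of Proposition 5

For the target $\mathcal N(\theta,I/\alpha)$, a query at $y$ returns $\alpha y-\alpha\theta+\xi$. The output of any adaptive algorithm is thus a randomized function of $n$ independent copies of $\xi-\alpha\theta$.

*Part (a).* Let $\mathsf h^2(p,q)=1-\int\sqrt{pq}$. The Hellinger distance $\mathsf h$ is a metric and contracts under randomized maps. Its square is subadditive over products and is at most $\mathrm{TV}$. If $q$ is the density of $Q$, then
$$
\mathsf h^2\big(q,q(\cdot+v)\big)\le\frac12\int\langle v,\nabla\sqrt q\rangle^2=\frac{v^\top Jv}8 .
$$

Suppose that $n=(1-x)N$ queries achieve error $\varepsilon$, where $x\in(0,1]$. Choose $v$ in the lowest eigenspace of $J$, with $|v|^2=8\alpha x$, and compare $\theta=0$ with $\theta=v/\alpha$.

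The squared Hellinger distance between the two data laws is at most $nv^\top Jv/8=x(1-x)$. Between the two targets it is $1-e^{-x}\ge x(1-x/2)$. The triangle inequality gives
$$
2\sqrt\varepsilon\ge\sqrt x\,\big(\sqrt{1-x/2}-\sqrt{1-x}\big)\ge x^{3/2}/4 .
$$
Hence $x\le4\varepsilon^{1/3}$.

*Part (b).* Let the coordinates of $\xi$ be independent, with density $1/(\pi\cosh x)$. Then $J=I/2$ and $0\preceq\nabla^2V\preceq I$. So $Q$ is log-concave and 2-regular, and $N=2/\alpha$.

We compare two Bayes risks, as in the randomization criterion of [CBL22]. Put $M=4\sqrt{\alpha\log d}$ and draw $\theta$ uniformly from $\{0,M/\alpha\}^d$. Rounding a true sample to this set recovers $\theta$ with probability at least
$$
1-d\,e^{-M^2/(8\alpha)}=1-1/d .
$$

Now suppose that $n\le\frac1{12}\sqrt{N\log d}$. Then $nM\le\frac12\log d$. Given the data, the coordinates of $\theta$ are independent. Since $\log\cosh$ is 1-Lipschitz, the posterior odds for each coordinate lie between $e^{-nM}$ and $e^{nM}$. No function of the data can therefore recover $\theta$ with probability above
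$$
\Big(1-\frac1{1+\sqrt d}\Big)^d\le e^{-\sqrt d/2}.
$$
This applies in particular to the rounded output of the sampler. For some $\theta$, its total variation error is thus at least $1-1/d-e^{-\sqrt d/2}$, which exceeds $1/2$ when $d\ge8$. ∎
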